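# THE ACCURACY–NORM TRADE-OFF OF QUERY–KEY TYING IN SELF-ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head with tied queries and keys (Q=K) is known to need projected-feature norm Ω(L) to route each of L tokens to its predecessor, whereas an untied head needs only about √L. We ask what remains of this gap when the head may misroute a fraction ε of its attention. For previous-token routing, only logarithmic factors remain. For sparse causal patterns in general, we determine the exact exponent. With slowly growing sparsity and any fixed ε < 1/2, norm $L^{1-\varepsilon+o(1)}$ is always sufficient and is necessary in the worst case, whatever the head dimension. Equivalently, for 1/2 < β ≤ 1, a tied head of norm $L^\beta$ can guarantee a fraction β of the attention mass, and no more. The law is the same with and without the causal mask. Any norm exponent below one also forces a worst-case cross-entropy of order log L. For sparse targets that need not be causal, the guaranteed fraction is 1/2, however large the norm. The upper bounds combine a Brownian Gram matrix with a randomized form of depth reduction. The lower bounds rest on a sharp entropy inequality for the Hilbert kernel.

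## 1 INTRODUCTION

Tying the query and key projections makes the logits of an attention head a Gram matrix $ZZ^\top$. Anonymous (2026) identified two costs of this constraint. Without a mask, a tied head cannot approximate the cyclic shift. With a causal mask it can approximate every causal pattern, but previous-token routing requires $\|Z\|_F=\Omega(L)$, against $O(\sqrt{L\log L})$ for an untied head.

Both results measure error in spectral norm, so one wrong row counts as failure. This choice matters. A token can prefer another token to itself only if that token has a larger norm, and the $\Omega(L)$ bound adds up these increases along an unbroken chain. A head that gives up one row in a hundred can break the chain and reset its norms. Since training losses average over tokens, it is natural to ask:

> *What fraction of a target pattern's attention can a tied head deliver within a given norm budget?*

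For sparse causal patterns, the worst-case answer is $\log\|Z\|_F/\log L$, throughout the range between $\sqrt L$ and $L$. **Our contributions** are the following.

- **The known witnesses are fragile.** At any fixed average error, a tied head realizes both the previous-token pattern and the cyclic shift with norm $O(\sqrt{L\log L})$ (Proposition 2.1).
- **A sharp trade-off for causal patterns.** Every $k$-sparse causal pattern can be realized with average error $\varepsilon\le1/2$ and norm $O(\sqrt k\,L^{1-\varepsilon}\log^{3/2}L)$ (Theorem 2.1). The exponent is optimal as $k\to\infty$. For $k=\lceil\log^3L\rceil$ and fixed $\varepsilon<1/2$, the bound is optimal up to polylogarithmic factors (Corollary 3.1). Two targets per row already force a polynomial gap at small constant error (Proposition 3.1).
- **A sharp error floor for general patterns.** When the target need not be causal, the worst-case error tends to $1/2$. No increase in norm or dimension reduces it (Theorem 4.1).

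### 1.1 Related Work

**Projection tying.** Shared query–key projections appear in the Reformer (Kitaev et al., 2020). Kayyam et al. (2026) compare tying schemes empirically and note the diagonal dominance and loss of directionality under Q=K. Likhosherstov et al. (2021) and Sanford et al. (2023) study sparse patterns for untied heads. The closest work is Anonymous (2026), from which we take the model, the pattern class, the norm, and the observation that directed attention forces norms to increase. We know of no earlier norm lower bound separating tied from untied heads at constant average error.

**Depth reduction.** Deleting an $\varepsilon$ fraction of the edges of an acyclic graph on $L$ vertices can reduce its depth to about $L^{1-\varepsilon}$ (Erdős et al., 1975; Valiant, 1977). Schnitger (1983) and Alwen, Blocki & Harsha (2017) give sparse graphs that resist depth reduction, the latter by sampling edge lengths roughly log-uniformly. Charikar et al. (2007) and Guruswami et al. (2008) use multiscale acyclic graphs on which orderings with few levels satisfy only about half of the edges. Our hard pattern belongs to this family of examples.

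The attention problem needs two further ingredients. One is the exact constant in the exponent: classical depth reduction would give only norm $L^{1-\varepsilon/2}$. The other is control of soft attention between tokens of nearly equal norm, which has no counterpart in the graph problem. Appendix A gives the origin of each technique.

### 1.2 Preliminaries

Throughout, $L\ge2$, logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences. For $k\ge2$, put $\eta_k:=\sqrt{(\log k)/k}$.

**Patterns.** A *pattern* is a row-stochastic matrix $A\in\mathbb R^{L\times L}$. It is *causal* if $A_{ij}=0$ for $j>i$, and *$k$-sparse* if every row and column has at most $k$ nonzero entries. Following Anonymous (2026), it is *$(k,\gamma)$-sparse* if, in addition, nonzero entries in the same row differ by a factor of at most $\gamma$. Our upper bounds need no condition on $\gamma$, and our hard patterns have $\gamma\le k$.

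In the previous-token pattern $P^{\rm prev}$ and the cyclic shift $P^{\rm cyc}$, each token $i\ge2$ attends only to $i-1$. Token 1 attends to itself in the former and to token $L$ in the latter.

**Tied heads.** Let $Z=XW_Q=XW_K\in\mathbb R^{L\times d}$ have rows $z_1,\dots,z_L$. Its attention matrix is
$$P=P(Z):=\operatorname{Softmax}(ZZ^\top+M_{\rm MASK}).$$
The softmax acts on rows. The mask is either zero or causal, that is, $-\infty$ above the diagonal and zero elsewhere. Statements hold for both masks unless one is specified. As in Anonymous (2026), the input $X$, and hence $Z$, may depend on the target.

**Average error.** We use the mean total variation distance between rows:
$$\operatorname{err}(P,A):=\frac1{2L}\sum_{i,j}|P_{ij}-A_{ij}|=1-\frac1L\sum_{i,j}\min\{P_{ij},A_{ij}\}.$$
Thus $1-\operatorname{err}(P,A)$ is the fraction of attention mass routed correctly. Define
$$R_\varepsilon(A):=\inf\{\|Z\|_F:\ d\ge1,\ \operatorname{err}(P(Z),A)\le\varepsilon\},\qquad R(L,k,\varepsilon):=\sup_{A\text{ causal, }k\text{-sparse}}R_\varepsilon(A).$$

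**The untied baseline.** Let $A$ be $k$-sparse and compatible with the mask, and set $T_{ij}=\log(1+L^2A_{ij})$. Take $Q=\lambda T$ and $K=\lambda^{-1}I$, with $\lambda$ chosen to make their Frobenius norms equal. Then
$$\|Q\|_F=\|K\|_F\le k^{1/4}\sqrt{L\log(1+L^2)},\qquad \operatorname{Softmax}(QK^\top+M_{\rm MASK})\ge(1-1/L)A\tag{1.1}$$
entrywise. So an untied head reaches error $1/L$ at norm about $\sqrt L$. Theorem 3.3 of Anonymous (2026) gives a low-dimensional construction for fixed accuracy.

## 2 APPROXIMATE ROUTING WITH TIED Q AND K

All our constructions assign each token a *level* $f(i)\in[t]:=\{1,\dots,t\}$ and serve only the attention that stays on the token itself or goes to a strictly higher level. The mass given up is
$$\operatorname{loss}_A(f):=\frac1L\sum_{i\ne j}A_{ij}\mathbf 1\{f(j)\le f(i)\}.$$

**Lemma 2.1 (Realizing a level assignment).** *Let $A$ be $k$-sparse, and causal if the mask is causal. For every $f:[L]\to[t]$ and $\delta\in(0,1)$, there is $Z\in\mathbb R^{L\times L}$ such that*
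$$\max_i\|z_i\|^2\le9kt\log(1+L/\delta)$$
*and $P_{ij}\ge(1-\delta)A_{ij}$ whenever $i=j$ or $f(j)>f(i)$. In particular, $\operatorname{err}(P,A)\le\operatorname{loss}_A(f)+\delta$.*

**Proof idea.** The Brownian kernel $\min\{f(i),f(j)\}$ is positive semidefinite. In row $i$ it is constant over all levels at or above $f(i)$, so it does not affect relative attention weights there. Adding a multiple of it restores positive semidefiniteness to the desired logits and also suppresses the lower levels. See Appendix B.1.

Taking $k=L$ and $f(i)=L+1-i$ shows that even an unmasked tied head approximates every causal pattern arbitrarily well. When each row has a single target, few levels are needed.

**Proposition 2.1 (One target per row).** *Let $A$ be causal and $k$-sparse, with one nonzero entry per row. For $0<\varepsilon<1$,*
$$R_\varepsilon(A)\le C\sqrt{kL\log(L/\varepsilon)/\varepsilon}.$$
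*This applies to $P^{\rm prev}$ with $k=2$. Without a mask, the same norm suffices for $P^{\rm cyc}$ at error $\varepsilon+1/L$.*

For general sparse causal patterns, allowing errors still lowers the exponent.

**Theorem 2.1 (Upper bound).** *For $1\le k\le L$ and $1/L\le\varepsilon\le1/2$,*
$$R(L,k,\varepsilon)\le C\sqrt k\,(\log L)^{3/2}L^{1-\varepsilon}.$$

**Proof idea.** Write positions in binary and retain about a fraction $1-2\varepsilon$ of the digits. Replace the other digits by short random hashes. A pair whose first differing digit is retained stays in the right order. Any other pair does so with probability close to $1/2$. The loss is therefore about $\varepsilon$, with about $L^{1-2\varepsilon}$ levels. See Appendix B.3.

## 3 LIMITATIONS ON CAUSAL PATTERNS

### 3.1 A Pattern That Uses Every Scale

In our hard pattern, each token attends to a few earlier tokens, drawn with probability roughly proportional to the inverse distance. A slight smoothing of $1/n$ makes the analysis exact. Let $\varphi(u):=u\log u$, with $\varphi(0)=0$, and for integers $n\ge1$ put
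$$\omega(n):=\int_n^{n+1}\!\!\int_0^1\frac{dx\,dy}{y-x}=\varphi(n+1)-2\varphi(n)+\varphi(n-1).$$
Then $0<\omega(n)\le2/n$, because $\omega(1)=2\log2$ and $\omega(n)\le1/(n-1)$ for $n\ge2$. Telescoping gives
$$\sum_{n=1}^{i-1}\omega(n)=\varphi(i)-\varphi(i-1)\le1+\log L\quad(i\in[L]),\qquad\sum_{1\le j<i\le L}\omega(i-j)=L\log L.\tag{3.1}$$

**Definition 3.1 (Harmonic pattern).** The harmonic pattern $\bar A$ is the causal pattern with $\bar A_{ij}=\omega(i-j)/(1+\log L)$ for $j<i$ and the remaining mass of each row on the diagonal.

By (3.1), its off-diagonal row and column sums are at most one, and its trace is $L/(1+\log L)$.

For $f:[L]\to\mathbb Z$, let $H(f)$ be the Shannon entropy of $f(i)$ when $i$ is uniform on $[L]$. The next inequality determines the exponent in our results.

**Lemma 3.1 (Entropy inequality).** *For every $f:[L]\to\mathbb Z$,*
$$\sum_{j<i}\omega(i-j)\operatorname{sgn}\big(f(j)-f(i)\big)\le L\,H(f).$$

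Equality holds for strictly decreasing $f$, by (3.1). The lemma implies that $L^\alpha$ levels can serve at most a fraction $(1+\alpha)/2$ of the off-diagonal harmonic mass. It is proved in Appendix C.4.

### 3.2 The Sharp Trade-off

Define the norm exponent
$$\beta(Z):=\frac{\log(L+\|Z\|_F^2)}{2\log L}.$$
The following theorem bounds the share of targets that receive even a small attention weight.

**Theorem 3.1 (Lower bound).** *For $2\le k\le L$, there is a causal $(k,k)$-sparse pattern $A$ such that, for every $d\ge1$, every $Z\in\mathbb R^{L\times d}$, and every $\tau\ge2$,*
$$\frac1L\sum_{i,j}A_{ij}\mathbf 1\{P_{ij}\ge e^{-\tau}\}\le\beta(Z)+C\Big(\eta_k+\frac{\tau}{\log L}\Big).\tag{3.2}$$
*Consequently,*
$$1-\operatorname{err}(P,A)\le\beta(Z)+C\Big(\eta_k+\frac{\log k}{\log L}\Big).\tag{3.3}$$

**Proof idea.** Sample $A$ from $\bar A$, and assign token $i$ the level $\lfloor\|z_i\|^2/2\rfloor$. A small norm forces these levels to have small entropy, so Lemma 3.1 bounds the mass of targets at a higher level. Any other target can receive appreciable weight only if its feature vector is close to the query's. If many sampled pairs were this close, Grothendieck's inequality would force many unsampled pairs to be close too. Those pairs would then absorb the attention. See Appendix C.1.

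Combining the two theorems gives our main result.

**Corollary 3.1 (The accuracy–norm law).** *For $2\le k\le L$ and $1/L\le\varepsilon\le1/2$,*
$$k^{-C}L^{1-\varepsilon-C\eta_k}\ \le\ \sqrt L+R(L,k,\varepsilon)\ \le\ C\sqrt k\,(\log L)^{3/2}L^{1-\varepsilon}.$$
*In particular, suppose $k\to\infty$ and $k=L^{o(1)}$. Then, for each fixed $\varepsilon\in(0,1/2)$,*
$$R(L,k,\varepsilon)=L^{1-\varepsilon+o(1)},$$
*and, for each fixed $\beta>1/2$,*
$$\inf_{A\text{ causal, }k\text{-sparse}}\ \ \sup_{\|Z\|_F\le L^\beta}\big(1-\operatorname{err}(P(Z),A)\big)\longrightarrow\min\{\beta,1\}.$$

**Interpretation of Corollary 3.1.** In the worst case, delivering 90% of the attention takes norm about $L^{0.9}$, and delivering 99% takes about $L^{0.99}$. At the norm where an untied head is already almost exact, a tied head can guarantee only half. One pattern witnesses the whole curve. For $k=\lceil\log^3L\rceil$ we have $\eta_k\log L=O(1)$, so the two bounds differ by a polylogarithmic factor.

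The separation also holds for the cross-entropy
$$\operatorname{CE}(A,P):=\frac1L\sum_{i,j}A_{ij}\log\frac1{P_{ij}}.$$
The untied head in (1.1) has cross-entropy at most $\log k+O(1/L)$, and uniform attention has at most $\log L$.

**Corollary 3.2 (Cross-entropy).** *For every $\beta\in[1/2,1)$ there is a constant $k$ such that, for all large $L$, some causal $(k,k)$-sparse pattern $A$ satisfies*
$$\operatorname{CE}(A,P(Z))\ge c(1-\beta)^2\log L\qquad\text{whenever }\|Z\|_F\le L^\beta.$$

### 3.3 The Role of Sparsity

Corollary 3.1 identifies the exponent for large $k$. A polynomial gap appears as soon as a row may have two targets, within the same sparsity class as $P^{\rm prev}$. The single-target hypothesis of Proposition 2.1 therefore cannot be relaxed.

**Proposition 3.1 (Two targets per row).** *For every $\theta\in(0,1/2)$ there is $\varepsilon>0$ such that, for all large $L$, some causal $(2,1)$-sparse pattern $A$ has $R_\varepsilon(A)\ge L^{1-\theta}$.*

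## 4 LIMITATIONS ON GENERAL PATTERNS

We now allow targets that are not causal. The cyclic shift gives no floor on the average error, by Proposition 2.1. Random sparse patterns give one, and its limiting value can be identified exactly.

**Theorem 4.1 (The error floor is one half).** *Consider unmasked attention and let $2\le k\le L$.*

*(i) For every $k$-sparse pattern $A$ and $\delta\in(0,1)$, there is $Z$ with*
$$\operatorname{err}(P,A)\le\tfrac12+2\delta,\qquad\|Z\|_F\le C\sqrt{kL\log(L/\delta)/\delta}.$$

*(ii) There is a $(k,k)$-sparse pattern $A$ such that, for every $d$ and every $Z\in\mathbb R^{L\times d}$,*
$$\operatorname{err}(P,A)\ge\frac12-C\Big(\eta_k+\frac{\log k}{\log L}\Big).$$

At norm $L^{1/2+o(1)}$, causal targets are thus no easier in the worst case than arbitrary ones. Causality helps only once the norm exceeds $\sqrt L$ by a polynomial factor.

## 5 CONCLUSION

The cost of query–key tying survives averaging over tokens, although the cyclic shift and the previous-token pattern do not exhibit it. It is exhibited by sparse patterns that spread attention over all distance scales. On these patterns, the fraction of attention a tied head can deliver equals the exponent of its norm, from one half at $\sqrt L$ to one at $L$.

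**Limitations:** The exponent is determined as $k\to\infty$. For fixed $k$ it is determined only to within $O(\eta_k)$, and we do not treat dense targets. Our constructions use $d=L$. The error terms decay slowly, so the results do not predict losses at practical lengths, and we report no experiments.

The lower bounds concern a single head in which each token may attend to itself. Both conditions matter. The graph of a $k$-sparse pattern has a proper coloring with $2k+1$ colors. Applying Lemma 2.1 to this coloring and its reverse gives two small-norm heads that between them serve every target. Likewise, if both the future and the diagonal are masked, as in the Reformer, the Gram matrix $T+\mu I$ of Appendix B.1, with $f(i)=L+1-i$, serves all earlier targets at small norm.

# APPENDIX

## A PROOF TECHNIQUES AND THEIR ORIGINS

**Upper bounds.** Classifying edges by their first differing digit is due to Erdős et al. (1975) and Valiant (1977). That a random order satisfies half of all edges is folklore. We combine the two by hashing the discarded digits, and convert levels into features with Lemma 2.1.

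**The entropy inequality.** Identity (C.7) is the classical Boole–Stein–Weiss formula for the Hilbert transform of an indicator (Stein & Weiss, 1959; Colzani et al., 2010). We include its proof. Lemma 3.1 follows by telescoping over level sets. We have not seen this consequence stated before.

**Sparsification and soft attention.** The count of acyclic orientations in Lemma C.1 is classical (see Manber & Tompa, 1984). Guédon & Vershynin (2016) use Grothendieck's inequality to compare a sparse random graph with its mean. The new step in Lemma C.2 is a bounded Gram factorization that is comparable to $P_{ij}^{1/\tau}$ on the relevant pairs. The degree reduction in Proposition 3.1 adapts that of Alwen, Blocki & Pietrzak (2017).

We use two standard inequalities without proof.

- **Grothendieck's inequality** (with the bound of Krivine, 1979). For a real matrix $D$ and vectors $u_i,v_j$ of Euclidean norm at most one,
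$$\sum_{i,j}D_{ij}\langle u_i,v_j\rangle\le2\max_{x,y\in\{\pm1\}^L}x^\top Dy.$$
- **Massart's lemma** (Massart, 2000). For a finite set $V\subset[-1,1]^n$ and uniform $\sigma\in\{\pm1\}^n$,
$$\mathbb E\max_{v\in V}\langle\sigma,v\rangle\le\sqrt{2n\log|V|}.$$

## B TECHNICAL DETAILS IN SECTION 2

### B.1 Proof of Lemma 2.1

Set $N=L/\delta$, $\Lambda=\log(1+N)$, and $\mu=2k\Lambda$. Call $(i,j)$ *served* if $i=j$ or $f(j)>f(i)$. For served pairs define
$$T_{ij}=T_{ji}=\log(1+NA_{ij}),$$
and set all remaining entries to zero. This is consistent, since for $i\ne j$ at most one of $(i,j)$ and $(j,i)$ is served. Each row of $T$ has at most $2k$ nonzero entries, all in $[0,\Lambda]$. Hence $T+\mu I\succeq0$.

Define $B\in\mathbb R^{t\times t}$ by $B_{ab}=4\min\{a,b\}-\mathbf 1\{a=b\}$. For $x\in\mathbb R^t$, put $y_a=\sum_{b\ge a}x_b$ and $y_{t+1}=0$. Then
$$x^\top Bx=4\sum_{a=1}^ty_a^2-\sum_{a=1}^t(y_a-y_{a+1})^2\ge0.$$
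It follows that the matrix
$$G_{ij}:=\mu B_{f(i)f(j)}+T_{ij}+\mu\mathbf 1\{i=j\}$$
is positive semidefinite. Write $G=ZZ^\top$ with $Z\in\mathbb R^{L\times L}$. Then $\|z_i\|^2=4\mu f(i)+T_{ii}\le9kt\Lambda$.

Subtracting $4\mu f(i)$ from row $i$ leaves the softmax unchanged, and
$$G_{ij}-4\mu f(i)\ \begin{cases}=\log(1+NA_{ij}),&(i,j)\text{ served},\\=-\mu,&f(j)=f(i),\ j\ne i,\\\le-4\mu+\Lambda,&f(j)<f(i).\end{cases}$$
Every exponentiated entry is at most $1+NA_{ij}$, so the row normalizer is at most $L+N$. For a served, unmasked pair,
$$P_{ij}\ge\frac{NA_{ij}}{L+N}\ge(1-\delta)A_{ij}.$$
For a masked pair, $A_{ij}=0$. Summing over served pairs gives $1-\operatorname{err}(P,A)\ge(1-\delta)(1-\operatorname{loss}_A(f))$, which implies the error bound. □

### B.2 Proof of Proposition 2.1

Let $p(i)\le i$ be the target of row $i$. Let $h(i)$ be the number of applications of $p$ needed to reach a fixed point from $i$. Put $t=\lceil2/\varepsilon\rceil$, draw $s$ uniformly from $[t]$, and set
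$$f(i)=t-\big((h(i)+s)\bmod t\big).$$
If $p(i)\ne i$, then $f(p(i))=f(i)+1$ unless $t$ divides $h(i)+s$. Some choice of $s$ therefore has $\operatorname{loss}_A(f)\le1/t\le\varepsilon/2$. Apply Lemma 2.1 with $\delta=\varepsilon/2$.

The patterns $P^{\rm cyc}$ and $P^{\rm prev}$ differ in one row, so their errors against any $P$ differ by at most $1/L$. □

### B.3 Proof of Theorem 2.1

Let $A$ be causal and $k$-sparse. Put
$$n=\lceil\log_2L\rceil,\qquad r=\min\{n,\lceil(1-2\varepsilon)n\rceil+3\}.$$
We construct $f$ with $\operatorname{loss}_A(f)\le\varepsilon-1/L$ and with at most $2^rn^2\le32n^2L^{1-2\varepsilon}$ levels. If $r=n$, take $f(i)=L+1-i$, which has zero loss.

Suppose $r<n$. Write $L-i$ with $n$ binary digits, most significant first. Choose a uniformly random cyclic interval $I$ of $r$ digit positions. Its complement consists of at most two runs of consecutive positions. For each run, independently choose a uniformly random function from its possible digit strings to $[n]$.

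In the expansion of $L-i$, replace each run by its hash value. The resulting words have a common format, and there are at most $2^rn^2$ of them. Let $f(i)$ be the lexicographic rank of the word for $i$.

Fix $j<i$. At the first position $s$ where the expansions differ, $L-j$ has digit 1 and $L-i$ has digit 0. There are two cases.

- If $s\in I$, which has probability $r/n$, then $f(j)>f(i)$.
- If $s\notin I$, the two words agree before the run containing $s$. Their hashes on that run are independent and uniform. Thus $f(j)>f(i)$ with conditional probability at least $(1-1/n)/2$.

Since $r\ge(1-2\varepsilon)n+3$,
$$\mathbb E\operatorname{loss}_A(f)\le\Big(1-\frac rn\Big)\frac{1+1/n}{2}\le\frac{n-r+1}{2n}\le\varepsilon-\frac1n\le\varepsilon-\frac1L.$$
Fix an outcome with at most this loss. Lemma 2.1 with $\delta=1/L$ gives error at most $\varepsilon$ and
$$\|Z\|_F^2\le288\,k\,n^2L^{2-2\varepsilon}\log(1+L^2).\qquad\square$$

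## C TECHNICAL DETAILS IN SECTION 3

Write $w_i:=\|z_i\|^2/2$. For every unmasked pair,
$$\log\frac{P_{ij}}{P_{ii}}=\langle z_i,z_j\rangle-\|z_i\|^2=w_j-w_i-\tfrac12\|z_i-z_j\|^2.\tag{C.1}$$

### C.1 Proof of Theorem 3.1

We use two lemmas, proved in Appendix C.4. The first replaces a dense pattern by a sparse one.

**Lemma C.1 (Sampling).** *Let $\bar A$ be any pattern whose off-diagonal column sums are at most one. Let $k\ge2$ and $m=k-1$. There is a pattern $A$ with the following properties.*

*(a) Its entries are multiples of $1/m$, its off-diagonal column sums are at most one, and its off-diagonal support lies in that of $\bar A$. In particular, it is $(k,k)$-sparse.*

*(b) For every $f:[L]\to\mathbb Z$,*
$$\sum_{i,j}A_{ij}\mathbf 1\{f(j)>f(i)\}\le\sum_{i\ne j}\bar A_{ij}\frac{1+\operatorname{sgn}(f(j)-f(i))}2+C\eta_kL.$$

*(c) For all vectors $u_i,v_j$ of norm at most one,*
$$\sum_{i,j}(A_{ij}-\bar A_{ij})\langle u_i,v_j\rangle\le C\eta_kL.$$

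The second controls targets whose level does not exceed the query's.

**Lemma C.2 (Attention without a gain in level).** *Let $\bar A$ and $A$ be as in Lemma C.1, with $\bar A$ causal if the mask is causal. For every $Z$ and every $\tau\ge2$,*
$$\sum_{i,j}A_{ij}\mathbf 1\{P_{ij}\ge e^{-\tau},\ \lfloor w_j\rfloor\le\lfloor w_i\rfloor\}\le e^2\sum_{i,j}\bar A_{ij}P_{ij}^{1/\tau}+C\eta_kL.$$

Let $\bar A$ be the harmonic pattern, and take $A$ from Lemma C.1. It is causal and $(k,k)$-sparse.

**Step 1: Targets at a higher level.** Let $f:[L]\to\mathbb Z_{\ge0}$ have mean $M$. Among distributions on $\mathbb Z_{\ge0}$ with a given mean, the geometric distribution has the largest entropy. Hence
$$H(f)\le\varphi(1+M)-\varphi(M)\le1+\log(1+M).$$
Lemma C.1(b), equation (3.1), and Lemma 3.1 give
$$\frac1L\sum_{i,j}A_{ij}\mathbf 1\{f(j)>f(i)\}\le\frac{\log L+H(f)}{2(1+\log L)}+C\eta_k\le\frac{1+\log\big(L+\sum_if(i)\big)}{2\log L}+C\eta_k.\tag{C.2}$$
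For $f(i)=\lfloor w_i\rfloor$, the right side is at most $\beta(Z)+1/(2\log L)+C\eta_k$.

**Step 2: All other targets.** Put $q=\tau/(\tau-1)$, so that $\sum_{n\ge1}n^{-q}\le1+1/(q-1)=\tau$. By Hölder's inequality,
$$\sum_{j<i}\frac{P_{ij}^{1/\tau}}{i-j}\le\Big(\sum_{n\ge1}n^{-q}\Big)^{1/q}\Big(\sum_jP_{ij}\Big)^{1/\tau}\le\tau$$
for each $i$. Using $\omega(n)\le2/n$ and $\operatorname{tr}\bar A=L/(1+\log L)$, we obtain
$$\frac1L\sum_{i,j}\bar A_{ij}P_{ij}^{1/\tau}\le\frac{1+2\tau}{1+\log L}.\tag{C.3}$$
Substituting (C.3) into Lemma C.2 and adding the bound from Step 1 proves (3.2).

**Step 3: Average error.** Take $\tau=3\log k$, which is at least 2. The support of $A$ has at most $kL$ pairs. Those with $P_{ij}<e^{-\tau}$ therefore contribute at most $k^{-2}\le\eta_k$ to $\frac1L\sum_{i,j}\min\{P_{ij},A_{ij}\}$. The remaining pairs are bounded by (3.2). This proves (3.3). □

### C.2 Proofs of Corollaries 3.1 and 3.2

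*Proof of Corollary 3.1.* The upper bound is Theorem 2.1. For the lower bound, let $A$ be the pattern of Theorem 3.1. If $\operatorname{err}(P,A)\le\varepsilon$, then (3.3) gives
$$\sqrt L+\|Z\|_F\ge L^{\beta(Z)}\ge k^{-C}L^{1-\varepsilon-C\eta_k}.$$
For fixed $\varepsilon<1/2$ and the stated range of $k$, the term $\sqrt L$ is negligible, so $R(L,k,\varepsilon)=L^{1-\varepsilon+o(1)}$.

If $\|Z\|_F\le L^\beta$ with $\beta\ge1/2$, then $\beta(Z)\le\beta+1/\log L$. Thus (3.3) bounds the limit superior in the last claim by $\min\{\beta,1\}$. Conversely, fix any $\varepsilon$ with $\max\{1-\beta,0\}<\varepsilon<1/2$. For large $L$, Theorem 2.1 achieves error $\varepsilon$ within the budget $L^\beta$. This gives the matching limit inferior. □

*Proof of Corollary 3.2.* Let $C$ be the constant in (3.2). Choose $k$ with $C\eta_k\le(1-\beta)/4$, and set $\tau=(1-\beta)\log L/(4C)$. For large $L$ we have $\tau\ge2$ and $\beta(Z)\le\beta+(1-\beta)/4$. By (3.2), at least a fraction $(1-\beta)/4$ of the mass of $A$ lies on pairs with $P_{ij}<e^{-\tau}$. Hence
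$$\operatorname{CE}(A,P)\ge\frac{(1-\beta)\tau}4=\frac{(1-\beta)^2}{16C}\log L.\qquad\square$$

### C.3 Proof of Proposition 3.1

Fix $k=m+1$, to be chosen below, and put $L'=\lfloor L/(2m)\rfloor$. Let $A'$ be the sampled harmonic pattern of length $L'$ from Appendix C.1. View it as a multigraph with $mA'_{vu}$ arcs from $v$ to $u$ for each $u<v$. At most $m$ arcs leave each vertex, and at most $m$ enter it. Lemma C.1(c), applied to the standard basis vectors, gives
$$\operatorname{tr}A'\le L'/\log L'+C\eta_kL'.\tag{C.4}$$

**Step 1: The pattern.** Replace vertex $v$ by the block of positions $2m(v-1)+1,\dots,2mv$. Assign targets as follows.

- Every position other than the first in its block targets its predecessor.
- For each arc $v\to u$, a position in the first half of block $v$ targets a position in the second half of block $u$. Distinct arcs use distinct positions.
- Any position still without a target, including those beyond $2mL'$, targets itself.

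Let each row of $A$ be uniform on its targets. Then $A$ is causal and $(2,1)$-sparse.

**Step 2: Accurate rows force larger norms.** Suppose $\operatorname{err}(P,A)\le\varepsilon$. Call a row *bad* if its total variation error exceeds $1/8$. There are at most $8\varepsilon L\le32m\varepsilon L'$ bad rows.

If row $i$ is not bad and has a target $j\ne i$, then $A_{ij}\ge1/2$ and $A_{ii}=0$. Thus $P_{ij}\ge3/8$ and $P_{ii}\le1/8$. By (C.1), $w_j-w_i\ge\log3>1$.

Let $e_v$ be the $m$-th position of block $v$, and put $f(v)=\lfloor w_{e_v}\rfloor$. Each arc $v\to u$ gives a chain of targets from $e_v$ to $e_u$ that stays within these two blocks. If neither block contains a bad row, then $f(u)>f(v)$.

**Step 3: Counting.** The arcs incident to one vertex have $A'$-mass at most 2. So arcs incident to blocks with a bad row have total mass at most $64m\varepsilon L'$. By (C.4) and (C.2) at length $L'$,
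$$\frac{\log(L'+\|Z\|_F^2)}{2\log L'}\ge1-C\eta_k-64m\varepsilon-\frac2{\log L'}.$$
Choose $k$, and then $\varepsilon$, so that $C\eta_k+64m\varepsilon\le\theta/2$. Then $L'+\|Z\|_F^2\ge e^{-4}(L')^{2-\theta}$. Since $m$ is fixed, this implies $\|Z\|_F\ge L^{1-\theta}$ for large $L$. □

### C.4 Supporting Lemmas

*Proof of Lemma 3.1.* Let $E,F\subset\mathbb R$ be finite unions of bounded intervals with disjoint interiors, of positive lengths $a$ and $b$. We first show that
$$I(E,F):=\int_F\int_E\frac{dx\,dy}{y-x}\le\varphi(a+b)-\varphi(a)-\varphi(b).\tag{C.5}$$
The integral converges absolutely. Write the closure of $E$ as $\bigcup_{r=1}^n[a_r,b_r]$, where $a_1<b_1<a_2<\dots<b_n$. Outside this set, define
$$h(y):=\int_E\frac{dx}{y-x}=\log\prod_{r=1}^n\frac{y-a_r}{y-b_r}.\tag{C.6}$$
The integral form shows that $h'<0$. The function $h$ is negative on $(-\infty,a_1)$. It decreases from $+\infty$ to $-\infty$ on each gap $(b_r,a_{r+1})$, and from $+\infty$ to $0$ on $(b_n,\infty)$.

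For $s>0$, it follows that $\{h>s\}=\bigcup_r(b_r,c_r)$, where $c_1,\dots,c_n$ are the roots of the degree-$n$ polynomial
$$e^s\prod_r(y-b_r)-\prod_r(y-a_r).$$
The sum of these roots is $(e^s\sum_rb_r-\sum_ra_r)/(e^s-1)$. Therefore
$$|\{h>s\}|=\sum_r(c_r-b_r)=\frac a{e^s-1}.\tag{C.7}$$
By the layer-cake formula,
$$I(E,F)\le\int_F\max\{h,0\}\le\int_0^\infty\min\Big\{b,\frac a{e^s-1}\Big\}\,ds=\int_0^b\log\Big(1+\frac au\Big)\,du.$$
The last integral equals $\varphi(a+b)-\varphi(a)-\varphi(b)$, which proves (C.5).

Now list the values of $f$ in decreasing order. Let $F_r$ be the union of the cells $[i-1,i]$ on which $f(i)$ takes its $r$-th value. Put $n_r=|F_r|$ and $s_r=n_1+\dots+n_r$.

A pair with $f(j)>f(i)$ contributes $\omega(|i-j|)\operatorname{sgn}(i-j)$ to the sum in the lemma. This contribution equals $I([j-1,j],[i-1,i])$. The whole sum is therefore
$$\sum_{r\ge2}I(F_1\cup\dots\cup F_{r-1},F_r)\le\sum_{r\ge2}\big(\varphi(s_r)-\varphi(s_{r-1})-\varphi(n_r)\big)=\varphi(L)-\sum_r\varphi(n_r)=L\,H(f).\qquad\square$$

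*Proof of Lemma C.1.* For each row $i$, draw $J_{i1},\dots,J_{im}$ from the $i$-th row of $\bar A$, with all draws independent. Let $\hat A_{ij}=|\{s:J_{is}=j\}|/m$.

Let $\mathcal D$ consist of the matrices $xy^\top$ with $x,y\in\{\pm1\}^L$, together with the matrices $D^g_{ij}=\mathbf 1\{g(j)>g(i)\}$ for permutations $g$ of $[L]$. Symmetrization with independent uniform signs $\sigma_{is}$ gives
$$\mathbb E\max_{D\in\mathcal D}\langle\hat A-\bar A,D\rangle\le\frac2m\,\mathbb E\max_{D\in\mathcal D}\sum_{i,s}\sigma_{is}D_{i,J_{is}}.$$

Condition on the draws, and form the simple graph with edges $\{i,J_{is}\}$ for $J_{is}\ne i$. Its average degree is at most $2m$. The values $D^g_{i,J_{is}}$ are determined by the acyclic orientation that $g$ induces on this graph.

An acyclic orientation is determined by its out-degrees. Indeed, if two distinct orientations have the same out-degrees, the edges on which they differ form a balanced digraph, which contains a directed cycle. The number of acyclic orientations is thus at most $\prod_i(\deg i+1)\le(2m+1)^L$, by the AM–GM inequality.

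So $\mathcal D$ has at most $(2m+1)^L+4^L\le(2m+5)^L$ restrictions to the sample. By Massart's lemma,
$$\mathbb E\max_{D\in\mathcal D}\langle\hat A-\bar A,D\rangle\le2L\sqrt{\frac{2\log(2m+5)}m}.$$

We next enforce column sparsity. Let $N_j$ count the draws with $J_{is}=j$ and $i\ne j$. It is a sum of independent indicators, with mean and variance at most $m$. Hence
$$\mathbb E(N_j-m)_+\le\mathbb E|N_j-\mathbb EN_j|\le\sqrt m.$$
For each $j$, choose $(N_j-m)_+$ of these draws and reset each chosen $J_{is}$ to $i$. Let $A$ be the resulting empirical pattern. It satisfies (a).

Each reset changes the inner product with any $D\in\mathcal D$ by at most $2/m$. The expected total change is at most $2L/\sqrt m$. Some outcome therefore satisfies
$$\max_{D\in\mathcal D}\langle A-\bar A,D\rangle\le C\eta_kL.\tag{C.8}$$

Property (c) follows from (C.8) and Grothendieck's inequality. For (b), choose permutations $g,g'$ that refine the order given by $f$ and break its ties in opposite ways. For $i\ne j$,
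$$\mathbf 1\{f(j)>f(i)\}\le\frac{D^g_{ij}+D^{g'}_{ij}}2=\frac{1+\operatorname{sgn}(f(j)-f(i))}2.$$
Apply (C.8) to $D^g$ and $D^{g'}$, and average. □

*Proof of Lemma C.2.* Define
$$\Delta_{ij}:=\tfrac12\|z_i-z_j\|^2+|w_i-w_j|,\qquad\Phi_{ij}:=\big(P_{ii}e^{-\Delta_{ij}}\big)^{1/\tau}.$$
The matrix $(e^{-\Delta_{ij}/\tau})$ is the entrywise product of a Gaussian kernel matrix and a Laplace kernel matrix. It is positive semidefinite with unit diagonal, so it equals $(\langle v_i,v_j\rangle)$ for some unit vectors $v_i$. Thus $\Phi_{ij}=\langle P_{ii}^{1/\tau}v_i,v_j\rangle$, and Lemma C.1(c) gives
$$\langle A,\Phi\rangle\le\langle\bar A,\Phi\rangle+C\eta_kL.\tag{C.9}$$

By (C.1), every unmasked pair satisfies
$$\Phi_{ij}^{\,\tau}=P_{ij}\,e^{-2(w_j-w_i)_+}.$$
In particular, $\Phi_{ij}\le P_{ij}^{1/\tau}$ on the support of $\bar A$.

If $\lfloor w_j\rfloor\le\lfloor w_i\rfloor$, then $w_j-w_i<1$. If also $P_{ij}\ge e^{-\tau}$, then $\Phi_{ij}\ge e^{-1-2/\tau}\ge e^{-2}$. Since $\Phi$ is entrywise nonnegative, the left side of the lemma is at most $e^2\langle A,\Phi\rangle$. The claim follows from (C.9). □

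## D TECHNICAL DETAILS IN SECTION 4

### D.1 Proof of Theorem 4.1

(i) Let $t=\lceil1/\delta\rceil$, and choose the levels $f(i)$ independently and uniformly from $[t]$. For $i\ne j$, the event $f(j)\le f(i)$ has probability $(1+1/t)/2$. Some $f$ therefore has $\operatorname{loss}_A(f)\le(1+\delta)/2$. Lemma 2.1 gives the stated error and norm.

(ii) Apply Lemma C.1 to the uniform pattern $\bar A_{ij}=1/L$, and let $A$ be the result. Fix $Z$, and put $f(i)=\lfloor w_i\rfloor$ and $\tau=3\log k$. Since $\bar A$ is symmetric, the sign terms in Lemma C.1(b) cancel, so
$$\frac1L\sum_{i,j}A_{ij}\mathbf 1\{f(j)>f(i)\}\le\frac12+C\eta_k.$$

By concavity of $x\mapsto x^{1/\tau}$, each row satisfies
$$\sum_j\bar A_{ij}P_{ij}^{1/\tau}\le L^{-1/\tau}\le\frac\tau{\log L}.$$
Lemma C.2 then bounds the pairs with $f(j)\le f(i)$, and we obtain
$$\frac1L\sum_{i,j}A_{ij}\mathbf 1\{P_{ij}\ge k^{-3}\}\le\frac12+C\Big(\eta_k+\frac{\log k}{\log L}\Big).$$
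The remaining pairs in the support of $A$ contribute at most $k^{-2}\le\eta_k$ to $\frac1L\sum_{i,j}\min\{P_{ij},A_{ij}\}$. This proves the lower bound on $\operatorname{err}(P,A)$. □
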